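# Noise-uniform accuracy of Bayesian inference and optimal experimental design with derivative-informed surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian inference and optimal experimental design (OED) when the parameter-to-observable map is replaced by a surrogate. Standard error bounds divide the surrogate error by the noise level, so they give no guarantee once the sensors are more accurate than the surrogate. We prove that accuracy in the Gaussian Sobolev norm $H^1$, which derivative-informed training targets, removes this restriction. If the true Jacobian has a Sobolev right inverse with suitable moments, the errors in the evidence, the posterior, and the exact A-optimality criterion are linear in the $H^1$ error $\varepsilon$. The bounds hold for infinite-dimensional parameters, for every noise distribution including zero noise, and for every adaptive design policy. They require no further regularity of the surrogate and no Gaussian approximation of the posterior. Under Gaussian noise of size $\sigma$, the expected information gain has one additional error term, which is logarithmic in $\sigma$ and of higher order in $\varepsilon$. We also show that noise-uniform stability holds if and only if the Jacobian has full rank almost everywhere, and that $H^1$ cannot be replaced by $L^\infty$ or by any $H^s$ with $s<1$. We verify the assumptions for a nonlinear convection-diffusion-reaction problem in two and three dimensions.

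## 1. Introduction

Calibrating a model governed by partial differential equations (PDEs) requires data, and usually only a few sensors can be afforded. Bayesian OED selects them by optimizing the expected reduction in uncertainty. This takes so many evaluations of the parameter-to-observable (PtO) map that the optimization is often carried out on a surrogate. One then needs to know whether the resulting design and inference remain valid for the PDE.

Go and Chen [1] use derivative-informed neural operators [2], which are trained on both the PtO map and its Jacobian. They note that an earlier approach based on function values is confined to fairly large noise, because surrogate error corrupts the likelihood. Their own error analysis concerns Laplace approximations. It assumes pointwise accuracy near the true and surrogate maximum a posteriori (MAP) points, and that these points are already close. Training, however, controls only a mean square error under the prior. We ask what this error alone implies for the exact Bayesian problem.

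There are four difficulties:

1. At small noise, the true and surrogate likelihoods are nearly mutually singular.
2. The surrogate need not have second derivatives, and its Jacobian may lose rank.
3. With more than two sensors, its Jacobian determinants need not be integrable.
4. An adaptive policy can depend discontinuously on the data and can exploit surrogate errors.

**Contributions.** We define a distance $\mathsf d(F,\hat F)$ between PtO maps by taking the worst case over all noise models and adaptive policies. For a fixed set of sensors, Theorem 1 gives
$$
\mathsf d(F,\hat F)\le C\,\|U\|_{H^1}\,\|F-\hat F\|_{H^1}\qquad\text{whenever }\nabla F\,U=I,
$$
with an absolute constant $C$. Theorem 2 derives bounds for the posterior, A-optimality, the expected information gain (EIG), and the loss from optimizing on the surrogate. Theorem 3 characterizes all $F\in H^1$ at which noise-uniform stability holds. Theorem 4 verifies the assumptions for the nonlinear PDE of [1]. For that problem, the EIG error is $O(\varepsilon)$ down to noise levels $\sigma=\exp(-\varepsilon^{-\theta})$, for any fixed $\theta<1$.

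**Related work.** The usual stability theory for posteriors [3, 4] compares likelihoods, and its constants deteriorate as the posterior concentrates; see [5] for lower bounds. Duong, Helin, and Rojo-Garcia [6] bound the EIG error uniformly over designs. For Gaussian noise their bound is in terms of $\|F-\hat F\|_{L^2}/\sigma$.

The closest mathematical results concern the total variation distance between the laws of $F$ and $\hat F$. Qualitative convergence is known, for example, under $W^{1,p}$ convergence with $p$ at least the output dimension [7, 8]. The sufficiency part of Theorem 3 extends this to $H^1$, to posteriors, and to adaptive experiments. The quantitative estimates in [9, 10, 11] require higher derivatives of both maps. Bally, Caramellino, and Poly [10] need nondegeneracy only of the limit, but their constants involve higher Sobolev norms of the approximation. Kosov and Zhukova [11] work with $W^{2,p}$ maps under small-ball bounds for both Malliavin determinants. Our estimate is linear and uses only the $H^1$ error of the approximation.

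Two ideas are borrowed. Lemma 1 adapts the semigroup approach to Lipschitz truncation of Ambrosio, Bruè, and Trevisan [12] so as to control the Hilbert–Schmidt norm of the gradient. Lemma 2 is a Gaussian version of the homotopy and Piola identities of degree theory.

Section 2 states the problem and Section 3 contains the error analysis. Section 4 examines its sharpness. Section 5 treats the PDE example, and Section 6 concludes.

## 2. Problem statement

### 2.1. Bayesian inverse problem

Let the parameter $m$ have prior $\mathcal N(m_{\rm prior},\mathcal C)$ on a separable Hilbert space. We write its Karhunen–Loève expansion as $m=m_{\rm prior}+\mathcal C^{1/2}\eta$, where $\eta$ has the standard Gaussian law $\gamma$ on $\mathbb R^{\mathbb N}$. Finite-dimensional parameters are a special case.

The gradient $\nabla$ is taken in $\eta$ and has values in $\ell^2$. We use $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|_p$ for $L^p$ norms, and
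$$\|f\|_{H^1}^2=\mathbb E|f|^2+\mathbb E|\nabla f|^2.$$
We use standard Gaussian Sobolev calculus [13, Ch. 5], [14, Ch. 1]. In particular, two $H^1$ functions have the same gradient almost everywhere on the set where they agree. For $\psi\in H^1$ and an $\ell^2$-valued $u\in H^1$, the divergence $\nabla^*$ satisfies
$$
\mathbb E\langle\nabla\psi,u\rangle=\mathbb E[\psi\,\nabla^*u],\qquad \|\nabla^*u\|_2\le\|u\|_{H^1}. \tag{1}
$$

Let $F,\hat F\in H^1(\gamma;\mathbb R^d)$ be the PtO map at $d$ candidate sensors and its surrogate. Set
$$g=\hat F-F,\qquad \varepsilon=\|g\|_{H^1}.$$
The training loss of [1] is a sample version of $\varepsilon^2$, apart from the errors of dimension reduction. Until Section 5, $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$.

### 2.2. Bayesian optimal experimental design

A design $\xi$ is an ordered list of $k$ distinct sensors, and $\Xi$ is the set of admissible designs. For $z\in\mathbb R^d$, let $z_\xi\in\mathbb R^k$ denote the selected entries.

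An *experiment* consists of a random seed $\omega$ independent of $\eta$, a measurable selection $\xi(z,\omega)\in\Xi$, and measurable data $\mathsf y(z,\omega)$ in a standard Borel space. We require only that unselected sensors have no influence:
$$
z'=z\text{ on }\xi(z,\omega)\quad\Longrightarrow\quad \xi(z',\omega)=\xi(z,\omega),\quad \mathsf y(z',\omega)=\mathsf y(z,\omega). \tag{2}
$$
This includes fixed designs and randomized sequential policies. The noise is part of $\omega$, and it may be correlated, non-Gaussian, non-additive, or absent.

The true and surrogate data are $Y=\mathsf y(F(\eta),\omega)$ and $\hat Y=\mathsf y(\hat F(\eta),\omega)$. Let $P$ and $\hat P$ be the laws of $(\eta,Y)$ and $(\eta,\hat Y)$, and let $\mu^y,\hat\mu^y$ be the posteriors of $m$. The exact A-optimality criterion and the EIG are
$$
\mathsf A=\mathbb E\operatorname{tr}\operatorname{Cov}(m\mid Y),\qquad \mathsf I=\mathbb E\,D_{\rm KL}(\mu^Y\|\mu_{\rm prior}).
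$$
Their values in the surrogate model are $\hat{\mathsf A}$ and $\hat{\mathsf I}$.

### 2.3. A distance between PtO maps

A *test function* is a finite sum $\varphi(\eta,y)=\sum_j\psi_j(\eta)\phi_j(y)$, with $\psi_j\in H^1$ and $\phi_j$ bounded and measurable. Put $w_\varphi=|\varphi|+|\nabla\varphi|$, where the gradient is taken at fixed $y$. Writing $P\varphi=\int\varphi\,dP$, define
$$
\mathsf d(F,\hat F)=\sup_{\text{experiments}}\ \sup_{w_\varphi\le1}|P\varphi-\hat P\varphi|.
$$
No continuity in $y$ is required, so $\mathsf d$ controls the performance of arbitrary estimators and decision rules under bounded Lipschitz losses.

## 3. Error analysis

The following assumption concerns only $F$.

**Assumption 1.** For each $\xi\in\Xi$ there is a map $U_\xi\in H^1$, with $k$ columns in $\ell^2$, such that $\nabla F_\xi\,U_\xi=I_k$ almost everywhere. For some $p\in[2,\infty)$,
$$
K_p:=\|\kappa\|_p<\infty,\qquad \kappa=\max_{\xi\in\Xi}\big(|U_\xi|+|\nabla U_\xi|+|\nabla^*U_\xi|\big),
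$$
where $\nabla^*$ acts on each column. We write
$$
\delta=K_p\,\varepsilon,\qquad \frac1r=\frac12+\frac1p,\qquad \frac1q=\frac12-\frac1p.
$$

**Remark 1.** This is a nondegeneracy condition of the usual kind in Malliavin calculus. The natural choice of $U_\xi$ is the pseudoinverse $J_\xi^+$ of $J_\xi=\nabla F_\xi$. For a single design, (1) gives $K_2\le3\|U_\xi\|_{H^1}$. Since $\mathsf d$ is symmetric, one may instead check the assumption on the surrogate and require only $F\in H^1$.

**Remark 2.** Additive Gaussian noise with covariance $\Gamma\succ0$ may be included in $\eta$ instead of $\omega$. The pseudoinverse then satisfies $|U_\xi|^2=\operatorname{tr}(J_\xi J_\xi^T+\Gamma_\xi)^{-1}$, where $\Gamma_\xi$ is the covariance at the selected sensors. No rank condition is needed in this formulation. It shows that the surrogate error should be compared with the linearized predictive covariance, which can be much larger than the noise covariance.

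### 3.1. Truncation of the surrogate error

**Lemma 1.** For every $\lambda>0$ there is $\tilde g\in H^1$ such that
$$
|\tilde g|+|\nabla\tilde g|\le\lambda,\qquad \gamma(\tilde g\ne g)\le C\varepsilon^2/\lambda^2,\qquad \|\tilde g\|_{H^1}\le C\varepsilon.
$$

*Proof.* The third bound follows from the first two. It suffices to prove the first with $10\lambda$ in place of $\lambda$.

Let $T_t$ be the Ornstein–Uhlenbeck semigroup, and let $\mathbb E_n$ be conditional expectation given the first $n$ coordinates. These operators commute. Set $\Theta=\sup_{t>0}\sqrt t\,|\partial_tT_tg|$. Integrating the derivative of $t|\partial_tT_tg|^2$ and expanding in Wiener chaos gives
$$
\mathbb E\Theta^2\le\mathbb E\int_0^\infty\big(2|\partial_tT_tg|^2+t^2|\partial_t^2T_tg|^2\big)\,dt=\tfrac54\,\mathbb E|\nabla g|^2.
$$
Define
$$
h=|g|+|\nabla g|+\Theta,\qquad G=\Big\{\sup_n\mathbb E_n\sup_{t>0}T_t(h^{3/2})\le\lambda^{3/2}\Big\}.
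$$
Stein's maximal theorem [15, Ch. III] states that $\|\sup_t|T_tf|\|_{4/3}\le C\|f\|_{4/3}$. Together with the inequalities of Doob and Markov, it gives $\gamma(G^c)\le C\varepsilon^2/\lambda^2$. If $G$ is null, take $\tilde g=0$.

Otherwise, consider the closed set
$$A_n=\{x\in\mathbb R^n:\ T_t\mathbb E_n(h^{3/2})(x)\le\lambda^{3/2}\text{ for all }t>0\}.$$
It contains the first $n$ coordinates of almost every point of $G$. Let $x'\in A_n$ be nearest to $x$, and put $\varrho(x)=|x-x'|$. Mehler's formula, a Gaussian change of mean, and Hölder's inequality with exponents $3/2$ and $3$ give, for positive $t\ge\varrho(x)^2$,
$$
T_t\mathbb E_nh(x)\le\big(T_t\mathbb E_n(h^{3/2})(x')\big)^{2/3}\exp\Big(\frac{\varrho(x)^2}{e^{2t}-1}\Big)\le2\lambda. \tag{3}
$$

Set $\tau=2\varrho^2+1/n$ and $g_n(x)=(T_{\tau(x)}\mathbb E_ng)(x)$. This function is locally Lipschitz. We have $|\nabla\tau|\le\sqrt{8\tau}$ and
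$$
|T_t\mathbb E_ng|+|\nabla T_t\mathbb E_ng|\le T_t\mathbb E_nh,\qquad \sqrt t\,|\partial_tT_t\mathbb E_ng|\le\sqrt2\,T_{t/2}\mathbb E_nh.
$$
The chain rule and (3) therefore give $|g_n|+|\nabla g_n|\le10\lambda$.

A subsequence converges weakly in $H^1$ to some $\tilde g$ with the same bound. On $G$ we have $g_n=T_{1/n}\mathbb E_ng$, which converges to $g$ in $L^2$. Hence $\tilde g=g$ almost everywhere on $G$. ∎

### 3.2. A weighted interpolation identity

Differentiating an expectation along a path from the model to the surrogate and integrating by parts normally produces second derivatives of the error. A determinant weight makes them cancel.

**Lemma 2.** Let $f\in H^1(\gamma;\mathbb R^k)$ and $U=(u_1,\dots,u_k)\in H^1$ satisfy $\nabla f\,U=I$. Let $\chi\in H^1$ take values in $[0,1]$, with $|U|\le2R$ on $\{\chi>0\}$. Let $h\in H^1(\gamma;\mathbb R^k)$ be bounded, with $|\nabla h|\le1/(4R)$.

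Write $\partial_a$ for differentiation along $u_a$, and $[u_a,u_c]=\partial_au_c-\partial_cu_a$. For $t\in[0,1]$, define on $\{\chi>0\}$
$$
M_t=I+t\nabla h\,U,\qquad D_t=\det M_t,\qquad b_t=M_t^{-1}h,\qquad v_t=Ub_t,
$$
$$
Z_t=\chi\,b_t\cdot\nabla^*U-\langle\nabla\chi,v_t\rangle-t\chi\sum_{a,c}b_{t,a}\big(M_t^{-1}\nabla h\,[u_a,u_c]\big)_c,
$$
and set $D_t,b_t,v_t,Z_t$ to zero elsewhere. For every test function with $y\in\mathbb R^k$,
$$
\mathbb E[\chi D_t\,\varphi(\eta,f+th)]-\mathbb E[\chi\,\varphi(\eta,f)]
=\int_0^t\mathbb E\big[D_s\big(Z_s\varphi-\chi\langle v_s,\nabla\varphi\rangle\big)(\eta,f+sh)\big]\,ds. \tag{4}
$$
Moreover, on $\{\chi>0\}$,
$$
\begin{gathered}
|D_t-1|\le2|\nabla h||U|\le1,\qquad |v_t|\le2|U||h|,\\
|Z_t|\le4|h|\big(|\nabla^*U|+R|\nabla\chi|+|\nabla U|\big).
\end{gathered}\tag{5}
$$

*Proof.* The nuclear norm of $\nabla h\,U$ is at most $|\nabla h||U|\le1/2$. Thus $\|M_t^{-1}\|_{\rm op}\le2$, $|b_t|\le2|h|$, and $|D_t-1|\le e^{|\nabla h||U|}-1$. By Cauchy–Schwarz, the last sum in $Z_t$ has absolute value at most $2|\nabla h|\cdot2|b_t||U||\nabla U|$. This proves (5).

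To prove (4), first suppose that $h\in H^2$ and $\varphi=\psi(\eta)\phi(y)$, with $\psi$ bounded and $\phi\in C_b^1$. Let $\Psi=\varphi(\eta,f+th)$, and drop the subscript $t$.

The entries of $\chi Db=\chi\operatorname{adj}(M)h$ belong to $H^1\cap L^\infty$. Indeed, they are unchanged if $U$ is projected onto the ball of radius $2R$, and they are then polynomials in bounded $H^1$ functions.

On $\{\chi>0\}$ we have $\nabla(f+th)v=Mb=h$, so
$$
\partial_t\Psi=\langle v,\nabla\Psi\rangle-\langle v,\nabla\varphi\rangle. \tag{6}
$$
By (1),
$$
\mathbb E[\chi D\langle v,\nabla\Psi\rangle]=\mathbb E\Big[\Psi\Big(\chi D\,b\cdot\nabla^*U-D\langle\nabla\chi,v\rangle-\chi\sum_a\partial_a(Db_a)\Big)\Big]. \tag{7}
$$
Differentiating the determinant and the inverse gives
$$
\sum_a\partial_a(Db_a)=D\operatorname{tr}(M^{-1}\nabla h\,U)+D\sum_{a,c,e}b_a(M^{-1})_{ce}\big(\partial_aM_{ec}-\partial_cM_{ea}\big).
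$$
The first term is $\partial_tD$. In the second, the symmetry of $\nabla^2h_e$ gives
$$\partial_aM_{ec}-\partial_cM_{ea}=t\langle\nabla h_e,[u_a,u_c]\rangle.$$
Substituting into (7) and using (6), we obtain
$$\frac d{dt}\mathbb E[\chi D\Psi]=\mathbb E\big[D\big(Z\Psi-\chi\langle v,\nabla\varphi\rangle\big)\big],$$
which integrates to (4).

For general $h$, apply this to $T_\tau h\in H^2$, which obeys the same bounds. Let $\tau\to0$ along a sequence on which the functions and their gradients converge almost everywhere. Dominated convergence applies by (5).

For fixed $\psi$, each side of (4) is the integral of $\phi$ against a finite signed measure on $\mathbb R^k$. These measures agree on $C_b^1$, so (4) holds for every bounded Borel $\phi$. Finally, both sides are continuous in $\psi\in H^1$ and linear in $\varphi$. ∎

### 3.3. Approximation error of the joint distribution

**Theorem 1.** Under Assumption 1, every $\hat F\in H^1$ satisfies
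$$
\mathsf d(F,\hat F)\le C\,K_2\,\|F-\hat F\|_{H^1}. \tag{8}
$$
More precisely, for each experiment there is a probability measure $Q\ge(P+\hat P)/4$, with first marginal $\gamma$, such that every test function satisfies
$$
|P\varphi-Q\varphi|+|\hat P\varphi-Q\varphi|\le C\delta\,\|w_\varphi\|_{L^q(Q)}. \tag{9}
$$

*Proof.* Assume $\varepsilon>0$ and put $R=K_p\delta^{-r/p}$. Take $\tilde g$ from Lemma 1 with $\lambda=1/(4R)$. Since $2-2r/p=r$,
$$
\gamma(\kappa>R)\le\delta^r,\qquad \gamma(\tilde g\ne g)\le CR^2\varepsilon^2=C\delta^r. \tag{10}
$$
Let $\chi=\min\{1,(2-\max_\xi|U_\xi|/R)_+\}$. Then $\chi=1$ on $\{\kappa\le R\}$, and $R|\nabla\chi|\le\kappa$.

Run the experiment on $F_t=F+t\tilde g$. Denote the selected design by $\xi_t$, the data by $Y_t$, and the law of $(\eta,Y_t)$ by $P_t$. Define
$$
\bar P=\int_0^1P_t\,dt,\qquad Q=\tfrac14(P+\hat P+P_1+\bar P),\qquad W_\nu=\|w_\varphi\|_{L^q(\nu)}.
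$$

Fix $\omega$ and a design $\xi$. By (2),
$$\mathbf 1\{\xi(z,\omega)=\xi\}\,\varphi(\eta,\mathsf y(z,\omega))$$
depends on $z$ only through $z_\xi$, and is a test function of $(\eta,z_\xi)$. Apply Lemma 2 to it with $f=F_\xi$, $U=U_\xi$, and $h=\tilde g_\xi$. Then sum over $\xi$ and integrate over $\omega$. At each $(\eta,\omega,t)$ exactly one indicator is nonzero, so the number of designs does not enter.

Put $E_t=\mathbb E[\chi D_t\,\varphi(\eta,Y_t)]$, with $D_t$ evaluated at the design $\xi_t$. By (4), (5), and Hölder's inequality with exponents $p,2,q$,
$$
|E_t-E_0|\le C\int_0^1\mathbb E\big[\kappa\,|\tilde g|\,w_\varphi(\eta,Y_s)\big]\,ds\le C\delta\,W_{\bar P}.
$$
Also, $|1-\chi D_t|\le\mathbf 1\{\kappa>R\}+2\kappa|\nabla\tilde g|$. By (10) and Lemma 1, the right side has $L^r$ norm at most $C\delta$. Therefore
$$|P_t\varphi-E_t|\le C\delta\,W_{P_t}.$$
Finally, $Y_1=\hat Y$ wherever $\tilde g=g$, so (10) gives
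$$|P_1\varphi-\hat P\varphi|\le C\delta\,(W_{P_1}+W_{\hat P}).$$

We have $\int_0^1W_{P_t}\,dt\le W_{\bar P}$, and $W_\nu\le4W_Q$ for each of the four laws defining $Q$. The integral of $\varphi$ under each of these laws is thus within $C\delta W_Q$ of $E_0$. This proves (9). Taking $p=2$ and $q=\infty$ gives (8). ∎

### 3.4. Approximation error of the posterior and the optimality criteria

For the EIG we consider a *policy with Gaussian noise*. It reads $k$ distinct sensors, each chosen as a measurable function of the previous readings, and observes the corresponding entries of $F(\eta)+\zeta$. Here $\zeta\sim\mathcal N(0,\Gamma)$ and $\Gamma\succ0$. Fixed designs are included, and randomized policies follow by conditioning on their randomization. Set
$$\sigma^2=\lambda_{\min}(\Gamma),\qquad S^2=\mathbb E|F|^2+\mathbb E|\hat F|^2+\operatorname{tr}\Gamma.$$
Let $d_{\rm BL}$ be the distance between measures defined by 1-Lipschitz functions of $m$ that are bounded by one.

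**Theorem 2.** Let Assumption 1 hold.

(a) For every experiment,
$$
d_{\rm TV}(Y,\hat Y)\le CK_2\varepsilon,\qquad \mathbb E\,d_{\rm BL}(\mu^Y,\hat\mu^Y)\le C\big(1+\|\mathcal C\|^{1/2}\big)K_2\varepsilon.
$$
Both posteriors are evaluated at the true data $Y$.

(b) If $p>2$, then $|\mathsf A-\hat{\mathsf A}|\le C_p\operatorname{tr}(\mathcal C)\,\delta$ for every experiment.

(c) If $p>2$, then for every policy with Gaussian noise,
$$
-L\delta\le\mathsf I-\hat{\mathsf I}\le L\delta+Ck\,\delta^{r}\log(S/\sigma), \tag{11}
$$
where $L=C_p\,k\big(\log(2+dK_pS)+\log\operatorname{cond}\Gamma\big)$.

Consequently, within any class of policies, a minimizer of $\hat{\mathsf A}$ is $2C_p\operatorname{tr}(\mathcal C)\delta$-optimal for $\mathsf A$. A maximizer of $\hat{\mathsf I}$ loses at most $2L\delta+Ck\delta^r\log(S/\sigma)$ of the optimal true EIG.

*Proof.* **Posterior.** The first bound in (a) is (8) for functions of $y$ alone. For the second, choose bounded Lipschitz functions $f_1=0,f_2,\dots$ that are pointwise dense in the class defining $d_{\rm BL}$. Let $j(y)$ be the first maximizer of $\mu^y(f_j)-\hat\mu^y(f_j)$ over $j\le n$. The test function
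$$\varphi=f_{j(y)}(m)-\hat\mu^y(f_{j(y)})$$
has $w_\varphi\le2+\|\mathcal C\|^{1/2}$ and $\hat P\varphi=0$. As $n\to\infty$, $P\varphi$ increases to $\mathbb E\,d_{\rm BL}(\mu^Y,\hat\mu^Y)$. Now apply (8).

For (b) and (c), let $\rho,\hat\rho\le4$ be the densities of the laws of $Y,\hat Y$ with respect to the data marginal of $Q$. Put $B=\{\rho\ge1/2,\ \hat\rho\ge1/2\}$. Duality in (9) and Markov's inequality give
$$
\|\rho-1\|_{L^r(Q)}+\|\hat\rho-1\|_{L^r(Q)}\le C\delta,\qquad P(B^c)+\hat P(B^c)\le C\delta^r. \tag{12}
$$

**A-optimality.** We may center $m$. Put $a(y)=\mathbf 1_B(y)\,\mathbb E[m\mid Y=y]$ and $\varphi=\|m-a(y)\|^2$. Since $\rho\ge1/2$ on $B$,
$$\int\|a\|^{2q}\,dQ\le2\,\mathbb E\|m\|^{2q}.$$
Gaussian moment bounds then give $\|w_\varphi\|_{L^q(Q)}\le C_p\operatorname{tr}\mathcal C$. Approximating $a$ by simple functions in $L^{2q}(Q)$ allows us to use (9). Hence
$$
\hat{\mathsf A}\le\hat P\varphi\le P\varphi+C_p\operatorname{tr}(\mathcal C)\delta.
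$$
By Hölder's inequality and (12),
$$P\varphi=\mathsf A+\mathbb E\big[\|\mathbb E[m\mid Y]\|^2\mathbf 1_{B^c}(Y)\big]\le\mathsf A+C_p\operatorname{tr}(\mathcal C)\delta.$$
The reverse bound follows because (9) and (12) are symmetric in $P$ and $\hat P$.

**EIG.** Rescale the observations so that $S=1$. This preserves $\mathsf I,\hat{\mathsf I},\delta$ and multiplies $K_p$ by the original $S$.

Given $\eta$ and the previous readings, the next reading is Gaussian. Its variance is the ratio of the determinants of two successive principal submatrices of $\Gamma$. Writing $\mathsf h$ for differential entropy, the chain rule gives
$$
\mathsf I=\mathsf h(Y)-\tfrac12\mathbb E\log\det(2\pi e\,\Gamma_{\xi(Y)}),
$$
where $\xi(Y)$ is the design determined by the readings. The same formula holds for $\hat{\mathsf I}$. By (a), the determinant terms differ by at most $Ck\delta\log\operatorname{cond}\Gamma$. It remains to compare the entropies.

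Let $e^{-\ell}$ and $e^{-\hat\ell}$ be the Lebesgue densities of $Y$ and $\hat Y$. We claim that, with $L_0=C_pk\log(2+dK_p)$,
$$
\|\ell(Y)\|_q+\|\hat\ell_+(\hat Y)\|_q\le L_0,\qquad \hat\ell\ge-k\log(1/\sigma). \tag{13}
$$
The last bound holds because the likelihood is at most $(2\pi\sigma^2)^{-k/2}$.

For the positive parts, let $c$ be the product Cauchy density on $\mathbb R^k$. Then
$$\mathbb P\big(\ell(Y)+\log c(Y)>t\big)\le e^{-t},\qquad -\log c(y)\le Ck\big(1+\log(1+|y|^2)\big).$$
Since $\mathbb E|Y|^2\le1$, we get $\|\ell_+(Y)\|_q\le C_pk$. The same argument applies to $\hat\ell_+(\hat Y)$.

For the negative part of $\ell$, compare $F$ with $F+z$, where $z$ is uniform on $[0,\tau]^d$. The data from $F+z$, averaged over $z$, have density at most $\tau^{-k}$, because each reading contains a fresh uniform variable. The set $\{\ell<-t\}$ has volume at most $e^{-t}$. Applying (a) for each $z$ and choosing $\tau=e^{-t/(k+1)}$ gives
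$$
\mathbb P(\ell(Y)<-t)\le\tau^{-k}e^{-t}+CK_p\sqrt d\,\tau=(1+CK_p\sqrt d)\,e^{-t/(k+1)}.
$$
Integrating this tail proves (13).

Now decompose
$$
\mathsf h(Y)-\mathsf h(\hat Y)=\int_B\ell\,(\rho-\hat\rho)\,dQ+\int_B\hat\rho\log\frac{\hat\rho}{\rho}\,dQ+\int_{B^c}\ell\,dP-\int_{B^c}\hat\ell\,d\hat P.
$$
On $B$, both $\rho$ and $\hat\rho$ lie in $[1/2,4]$. By (12), (13), and Hölder's inequality, each of the first three terms has absolute value at most $CL_0\delta$. The last term, including its sign, lies between $-CL_0\delta$ and $Ck\delta^r\log(1/\sigma)$. This proves (11).

The statements on optimization follow by applying (b) and (c) to the selected policy and to any competitor. ∎

## 4. Sharpness of the error analysis

### 4.1. The rank condition

We now drop Assumption 1. Let $s_\xi=\min_{|a|=1}|J_\xi^Ta|$ be the smallest singular value of $J_\xi$.

**Theorem 3.** For any $F\in H^1$, the following are equivalent:

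1. $\mathsf d(F,\hat F_n)\to0$ whenever $\hat F_n\to F$ in $H^1$.
2. For every $\xi\in\Xi$, the Jacobian $J_\xi$ has rank $k$ almost everywhere.

Moreover, if $\mathsf d(F,\hat F)\le K\|F-\hat F\|_{H^1}$ for all $\hat F\in H^1$, then $\gamma(s_\xi<t)\le16K^2t^2$ for all $t>0$ and $\xi\in\Xi$.

Thus a linear bound forces the pseudoinverse to be in weak $L^2$.

*Proof.* Suppose that condition 2 holds. Write $\eta=\sqrt{1-\tau^2}\,\eta'+\tau\eta''$, with independent $\eta',\eta''\sim\gamma$ and $0<\tau<1$. Condition on $\eta'$, and let $\mathbb E''$ denote expectation in $\eta''$. Define
$$
\bar J=\mathbb E''\nabla F(\eta),\qquad e_\tau^2=\mathbb E''|\nabla F(\eta)-\bar J|^2,\qquad N_\tau=\sum_{\xi\in\Xi}|\bar J_\xi^+|,
$$
with $N_\tau=\infty$ if some $\bar J_\xi$ has deficient rank.

When $N_\tau$ is finite, the affine map $\Lambda(\eta'')=\mathbb E''F+\tau\bar J\eta''$ satisfies Assumption 1 with $K_2\le2N_\tau/\tau$. By the Gaussian Poincaré inequality, its $H^1$ distance from $F$, as a function of $\eta''$, is at most $\sqrt2\,\tau e_\tau$. The conditional $H^1$ norm of $g$ has mean square at most $\varepsilon^2$. Applying (8) conditionally to $(\Lambda,F)$ and to $(\Lambda,\hat F)$ gives, for every $T>0$,
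$$
\mathsf d(F,\hat F)\le2\gamma(N_\tau>T)+CT\big(\|e_\tau\|_2+\varepsilon/\tau\big).
$$
As $\tau\to0$, we have $\bar J\to\nabla F(\eta')$ in $L^2$. Hence $N_\tau$ converges in probability to a finite limit, and $\mathbb Ee_\tau^2=\mathbb E|\nabla F|^2-\mathbb E|\bar J|^2\to0$. Letting $\varepsilon\to0$, then $\tau\to0$, and then $T\to\infty$ proves condition 1.

For the remaining claims, suppose that $\alpha=\gamma(s_\xi<t)>0$. It suffices to construct $\hat F$ with
$$
\|F-\hat F\|_{H^1}\le2t\sqrt\alpha,\qquad \mathsf d(F,\hat F)\ge\alpha/2. \tag{14}
$$
Indeed, (14) gives the stated bound on $\alpha$. If condition 2 fails, letting $t\to0$ in (14) contradicts condition 1.

Choose finitely many disjoint sets $A_j\subset\{s_\xi<t\}$, of total measure above $3\alpha/4$, and unit vectors $a_j$ such that $f_j=a_j\cdot F_\xi$ satisfies $|\nabla f_j|<t$ on $A_j$. Approximate the $A_j$ by disjoint cylinder sets with compact bases. This yields smooth Lipschitz functions $0\le\psi_j\le1$ with disjoint supports and
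$$
\sum_j\gamma(\psi_j=1)\ge\alpha/2,\qquad \sum_j\mathbb E[\psi_j^2|\nabla f_j|^2]\le2t^2\alpha.
$$
Let $V(z)=\operatorname{dist}(z,\mathbb Z)$. For $c\in[0,1]$, change only the entries in $\xi$, setting
$$
\hat F_\xi=F_\xi-\frac1N\sum_j\psi_j\,a_jV(Nf_j+c).
$$
Since $V$ is bounded and 1-Lipschitz, the first bound in (14) holds for large $N$, uniformly in $c$.

Let $H_c=\bigcup_j\{y:Na_j\cdot y+c\in\mathbb Z\}$. The number $z-V(z)$ is an integer whenever the fractional part of $z$ is at most $1/2$. Averaged over $c$, the probability of $\hat F_\xi\in H_c$ is therefore at least $\alpha/4$, while that of $F_\xi\in H_c$ is zero. For some $c$, the noiseless design $\xi$ and the test function $2\mathbf 1_{H_c}-1$ give the second bound in (14). ∎

Total variation is lower semicontinuous under weak convergence, so this obstruction also appears under sufficiently small Gaussian noise.

### 4.2. The norm, the logarithm, and the MAP point

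Take $k=d=1$ and $F=\eta_1$, for which Assumption 1 holds with every $p$. The surrogate $F+\varepsilon$ shows that the linear rate in (8) is optimal.

**Proposition 1.** For this map:

(a) There are surrogates converging to $F$ in $L^\infty$ and in every $H^s$, $s<1$, with $\liminf\mathsf d(F,\hat F)\ge1/8$.

(b) For arbitrarily small $\varepsilon$, there is a surrogate with $\mathsf I-\hat{\mathsf I}\ge C^{-1}\varepsilon^2\log(1/\sigma)-C$ for all $\sigma\le1$.

(c) At any fixed $\sigma>0$, an arbitrarily small $H^1$ error can cause an arbitrarily large error in the D-optimality criterion evaluated at the MAP point.

*Proof.* (a) Let $\Phi$ be the standard normal distribution function and set
$$\hat F=\eta_1+\big(\Phi(\eta_2)-V(N\eta_1)\big)/N.$$
Then $|g|\le1/N$ and $|\nabla g|\le2$, so interpolation gives the stated convergence. Use noiseless data and $\varphi=\cos(2\pi(Ny-\Phi(\eta_2)))$, for which $w_\varphi\le4$. Independence gives $P\varphi=0$, whereas
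$$\hat P\varphi\to\int_0^1\cos\big(2\pi(z-V(z))\big)\,dz=\tfrac12.$$

(b) For $0<t\le1$, take $g=-\min\{(\eta_1)_+,t\}$. The surrogate is constant on the event $\{0<\eta_1<t\}$, whose probability $\alpha$ is comparable to both $t$ and $\varepsilon^2$. Conditioning on whether this event occurs and using the Gaussian maximum entropy bound gives
$$\hat{\mathsf I}\le\log2+\tfrac12(1-\alpha)\log(1+2/\sigma^2).$$
Compare this with $\mathsf I=\frac12\log(1+\sigma^{-2})$.

(c) Let $\eta'=(\eta_2,\dots,\eta_{n+1})$. Choose a smooth $0\le\vartheta\le1$ that equals one near zero and vanishes on $[1/2,\infty)$. For $A>0$, set $\hat F=b\eta_1$ with $b=1+A\vartheta(|\eta'|^2/n)$. The law of large numbers gives $\varepsilon\to0$ as $n\to\infty$.

After minimization over $\eta_1$, twice the MAP objective is $y^2/(\sigma^2+b^2)+|\eta'|^2$. Its unique minimizer is $\eta'=0$. The surrogate criterion is therefore $\log(1+(1+A)^2/\sigma^2)$, while the true one is $\log(1+1/\sigma^2)$. ∎

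In (a), the surrogate data reveal $\eta_2$ exactly with probability $1/2$, although the true data are independent of $\eta_2$. Theorem 1 shows that Jacobian accuracy excludes such spurious information. Part (c) shows that the pointwise accuracy assumed in [1] cannot be replaced by the training norm. The exact criteria are stable in this norm even when their MAP-based approximations are not.

## 5. Application to a nonlinear convection-diffusion-reaction problem

Let $\Omega$ be the unit square or cube. As in [1], consider
$$
-\nu\Delta u+\boldsymbol v\cdot\nabla_xu+e^mu^3=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{15}
$$
Assume that $\nu>0$, that $\boldsymbol v$ is bounded and locally Lipschitz, and that $f$ is bounded with $\inf f>0$. The prior is $\mathcal N(0,(-a\Delta+b)^{-2})$, with $a,b>0$ and Neumann boundary conditions. The observables are $F_i=u(x_i)$ at distinct interior points.

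**Theorem 4.** For (15), Assumption 1 holds for every $p\in[2,\infty)$ and every family $\Xi$.

*Proof.* The prior is a Gaussian measure on a separable closed subspace of $C^{1/4}(\bar\Omega)$. Its Cameron–Martin space contains $C_c^\infty(\Omega)$, with norm $\|(-a\Delta+b)h\|_{L^2}$. By Fernique's theorem, $N=\exp(1+\|m\|_{C^{1/4}})$ has all moments. In this proof, constants may depend on the equation, the prior, and the sensors, but not on $m$.

*Bounds on the solution.* Put $\mathcal L_0=-\nu\Delta+\boldsymbol v\cdot\nabla_x$, with Dirichlet conditions. By standard elliptic theory [16, Chs. 8–9], $\mathcal L_0^{-1}:L^\infty\to C(\bar\Omega)$ is compact and positive. For bounded $c\ge0$, the maximum principle gives $|(\mathcal L_0+c)^{-1}h|\le\mathcal L_0^{-1}|h|$.

The function $\bar u=\mathcal L_0^{-1}f$ is positive in $\Omega$ and is a supersolution of (15). For a small fixed $c_0>0$, the function $c_0N^{-1/3}\bar u$ is a subsolution. The unique bounded solution therefore satisfies
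$$c_0N^{-1/3}\bar u\le u\le\bar u.$$
Interior estimates bound its $C^1$ norm on each compact subset of $\Omega$ by $N^C$.

*Derivatives.* Apply the implicit function theorem in $C(\bar\Omega)$ to $u+\mathcal L_0^{-1}(e^mu^3-f)=0$. Its linearization in $u$ is an injective compact perturbation of the identity, so $m\mapsto u$ is smooth. With $\mathcal L=\mathcal L_0+3e^mu^2$,
$$
u'[h]=-\mathcal L^{-1}(e^mu^3h),
$$
$$
u''[h,h']=-\mathcal L^{-1}\Big(e^m\big(u^3hh'+3u^2(h\,u'[h']+h'u'[h])+6u\,u'[h]\,u'[h']\big)\Big).
$$
Both derivatives have norm at most $N^C$ on $C(\bar\Omega)$. Bounded linear and bilinear forms on this space restrict to Hilbert–Schmidt forms on the Cameron–Martin space, as one sees by evaluating them at independent prior samples. Thus $F\in W^{2,p}(\gamma)$ for all finite $p$.

*Nondegeneracy.* Fix $\beta_i\in C_c^\infty(\Omega)$ equal to one at $x_i$ and zero at the other sensors. The function
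$$h_i=-e^{-m}u^{-3}\mathcal L\beta_i$$
has compact support, satisfies $\|h_i\|_{C^{1/4}}\le N^C$, and gives $u'[h_i]=\beta_i$. Its mollification $h_i^t$ at a small radius $t$ satisfies
$$\|h_i^t-h_i\|_\infty\le t^{1/4}N^C,\qquad \|h_i^t\|_{C^2}\le t^{-2}N^C.$$
Take $t=N^{-C'}$ with $C'$ large. The matrix $(u'[h_i^t](x_j))_{j,i}$ is then within $1/2$ of the identity in operator norm, and each $h_i^t$ has Cameron–Martin norm at most $N^C$. Consequently, $s_\xi\ge N^{-C}$ for every design.

It follows that $U_\xi=J_\xi^T(J_\xi J_\xi^T)^{-1}$ belongs to $W^{1,p}$ for every finite $p$. Meyer's inequality $\|\nabla^*u\|_p\le C_p\|u\|_{W^{1,p}}$ [14, §1.5] now gives $K_p<\infty$. ∎

For (15), Theorem 2(a) and (b) therefore give $O(\varepsilon)$ errors at every noise level. In (11), $r$ can be taken arbitrarily close to two. Let $\Gamma=\sigma^2\Gamma_0$ with $\Gamma_0$ fixed, and fix $0<\theta<1$. As $\varepsilon\to0$, the EIG error and the loss of the optimized design are $O(\varepsilon)$, uniformly over $\exp(-\varepsilon^{-\theta})\le\sigma\le1$.

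## 6. Conclusion

We have shown that mean square accuracy of a surrogate and its Jacobian controls exact Bayesian inference and design, even when the surrogate error is far above the noise. The bounds cover non-Gaussian posteriors and all adaptive policies. Full Jacobian rank is necessary and sufficient for noise-uniform stability, and a full derivative is needed in the error norm.

The results have several limitations. The constant $K_p$ grows when admissible sensors are nearly redundant, as Theorem 3 shows it must. The sufficient condition for a linear rate is stronger than the necessary one. We have verified Assumption 1 for the convection-diffusion-reaction problem of [1], but not for its diffusion problem. Finally, we do not bound the cost of training the surrogate or of evaluating the exact criteria on it.
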